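# Universal Motifs for Learning Changes in Graphon Attachment Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In the graphon attachment network model (GAN-M), changes of graphon are learned from the growth curve of a subgraph count. The existing guarantee requires the density of the chosen subgraph to jump, and every finite list of densities misses some changes. We ask whether a single growth curve can nevertheless reveal every change, and show that the curve of the four-cycle does. More generally, the three leading coefficients of the expected count of a connected motif reveal every change if and only if the motif is weakly norming and contains a cycle. Reading seven coefficients admits no further motif. Reading any fixed number admits only finitely many, although such exceptions exist. Of the 995 connected motifs on two to seven nodes, exactly seven see every change. The identity behind the four-cycle also leads to a polynomial-time procedure for arbitrary graphons. It localizes changes of cut norm $\kappa$ and spacing $\Delta$ once $\kappa^2\Delta\gtrsim\log T$, which is optimal up to the logarithm.

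## 1. Introduction

Many networks grow one node at a time, and the rule by which newcomers connect can shift along the way. Fan, Li, Leng & Wu (2025) introduced GAN-M to describe this. Each node receives a latent position on arrival and links to earlier nodes according to the graphon then in force. They showed that the expected number of copies of a fixed subgraph $H$ is piecewise polynomial in time, and designed the WESUM statistic to find the breaks.

Their definition of a change and their guarantee use different quantities. A change is a positive cut distance between consecutive graphons, whereas the guarantee needs a jump in the density of $H$. They recommend small subgraphs, possibly several at once, and leave the best choice open (their Remark 3.2). This suggests a question:

*Is there one subgraph whose growth curve breaks at every change, and if so, which subgraphs have this property?*

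Static graphon theory suggests that there is none, since finitely many densities cannot separate all graphons. A growing network, however, also contains copies of $H$ that straddle the change. Old nodes keep their positions, so these copies compare the two graphons on a common latent space. They determine the lower coefficients of the polynomial.

Our main result (Theorem 3.2) identifies the subgraphs for which these coefficients suffice. When a fixed number of them, at least three, is read, the answer is the *weakly norming graphs* of Hatami (2010) that contain a cycle, up to finitely many exceptions. The smallest is the four-cycle. Most of the work lies in constructing an invisible change for every other motif, which we do with a separation argument, tensor powers, and the real zeros of matching polynomials. We then turn the four-cycle into a procedure whose guarantee depends only on the cut norm of the change (Theorem 3.5).

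Section 2 formulates the question and Section 3 states the results. Section 4 gives examples and Section 5 concludes. Related work and proofs are in the appendix.

**Notations:** A *kernel* is a bounded symmetric measurable function on the square of a standard probability space. A *graphon* is a $[0,1]$-valued kernel. We identify kernels that agree almost everywhere, and pull them back to $[0,1]$ by a common measure-preserving map when needed.

A *motif* is a connected simple graph $H=(V,E)$ with $v\ge2$ nodes and $m$ edges. With independent random positions $x_u$, put
$$\hom(H;(w_e))=\mathbb E\prod_{uu'\in E}w_{uu'}(x_u,x_{u'}),$$
and write $\hom(H,w)$ when every $w_e$ equals $w$. These densities are multiplicative under the tensor product $\otimes$. For $F\subseteq E$, let $v(F)$ be the number of nodes that $F$ touches. Let $t_F(q,b)$ be the density with $q$ on $F$ and $b$ on the other edges.

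We write $(a\circ b)(x,y)=\int a(x,z)b(z,y)\,dz$ and $(t)_k=t(t-1)\cdots(t-k+1)$, and $ff^\top$ denotes the kernel $f(x)f(y)$. The cut norm is $\|d\|_\square=\sup_{S,S'}|\int_{S\times S'}d|$. The cut distance $\delta_\square(a,b)$ is the infimum of $\|a-b\|_\square$ over relabellings of $b$.

## 2. Problem Setup

**Definition 2.1** (GAN-M; Fan et al., 2025). Let $U_1,\dots,U_T$ be independent and uniform on $[0,1]$, and let $h_1,\dots,h_T$ be graphons, which may depend on $T$. Given the positions, nodes $i<j$ are joined independently with probability $h_j(U_i,U_j)$. The graph on the first $t$ nodes is $G_t$.

The original model allows a seed graph, and deleting the seed gives this form. The subgraph induced on a time interval is again a GAN-M. We therefore study one change first: $h_t=a$ for $t\le\eta$ and $h_t=b$ for $t>\eta$, with $\eta\ge v$.

### 2.1. Subgraph Counts

Let $N_H(G_t)$ be the number of injective homomorphisms from $H$ to $G_t$. Define
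$$c_k=c_k(a,b)=\sum_{F\subseteq E:\ v(F)=k}t_F(a-b,\,b),\qquad 2\le k\le v.$$
Expanding $a=b+(a-b)$ gives
$$\hom(H,a)-\hom(H,b)=\sum_{k=2}^v c_k,\qquad c_2=\frac{d}{ds}\hom\big(H,b+s(a-b)\big)\Big|_{s=0}.\tag{1}$$
The next lemma makes the polynomials in Lemma 2.6 of Fan et al. (2025) explicit.

**Lemma 2.2.** *The expectation $\mathbb EN_H(G_t)$ equals $P_-(t)=\hom(H,a)(t)_v$ for $t\le\eta$. For $t\ge\eta$ it equals*
$$P_+(t)=\hom(H,b)(t)_v+\sum_{k=2}^vc_k\,(\eta)_k\,(t-k)_{v-k}.$$

**Definition 2.3** (Universal motif). The motif $H$ *sees* the change if $P_+\ne P_-$. It sees it *at depth $j$* if $P_+$ and $P_-$ differ in the coefficient of some $t^i$ with $i\ge v-j$. It is *universal* (at depth $j$) if it sees every change with $a\ne b$ (at depth $j$).

By Lemma 2.2, $H$ misses a change at depth $j$ exactly when
$$\hom(H,a)=\hom(H,b)\quad\text{and}\quad c_k=0\ \text{ for }2\le k\le\min(j,v).\tag{2}$$
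This condition does not involve $\eta$.

*Remark 2.4* (Observed curves). Resampling one node and its backward edges alters $N_H(G_t)$ by at most $vT^{v-1}$. By McDiarmid's inequality, the whole curve lies within $vT^{v-1/2}\sqrt{\log T}$ of its mean with probability at least $1-2/T$. If $a,b$ are fixed and $\eta/T$ converges in $(0,1)$, a change that $H$ sees displaces the curve by order $T^v$, well above this noise. A change that $H$ does not see leaves the population WESUM statistic identically zero.

### 2.2. Why Not Densities, or Triangles?

Depths 0 and 1 both amount to a jump in $\hom(H,\cdot)$, the signal used by Fan et al. (2025). No finite family of motifs sees every change in this way. Indeed, the densities of finitely many distinct motifs jointly fill a set with nonempty interior (Erdős, Lovász & Spencer, 1979). Two graphons can therefore agree on the family and differ on one further motif.

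For edges and triangles, the lower coefficients do not help. Let $r_1,r_2$ be independent uniform signs on $[0,1]$, and set
$$\rho=\tfrac14\big(r_1r_1^\top-r_2r_2^\top\big),\qquad a=\tfrac12+\rho,\qquad b=\tfrac12.\tag{3}$$
Then $\delta_\square(a,b)\ge1/16$. Yet $\int\rho(x,y)\,dy=0$ and $\hom(K_3,\rho)=0$, so every $c_k$ vanishes when $H$ is a tree or a triangle.

## 3. Learning Changes via Universal Motifs

### 3.1. The Four-Cycle

**Proposition 3.1.** *For $H=C_4$ and all graphons $a,b$,*
$$\hom(C_4,a)-\hom(C_4,b)-c_2=\|a\circ a-b\circ b\|_2^2+2\|a\circ b-b\circ b\|_2^2\ \ge\ \tfrac13\|a-b\|_\square^4.\tag{4}$$
*In particular, $C_4$ is universal at depth 2.*

### 3.2. Algorithms

The two functions inside the norms in (4) are differences of codegrees. They compare the common neighbours that a pair of nodes has before and after the change. The first concerns two old nodes, and the second an old and a new node. This suggests a CUSUM of codegree matrices.

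A *window* with centre $t$ and radius $n$ consists of $I=(t-n,t]$ and $J=(t,t+n]$, inside $\{1,\dots,T\}$. Let $R_i\in\{0,1\}^{2n}$ be the adjacency vector of node $i$ within $I\cup J$. Put
$$\Gamma_I=\sum_{i\in I}R_iR_i^\top,\qquad\Gamma_J=\sum_{i\in J}R_iR_i^\top,\qquad B_\lambda=\Gamma_I+\Gamma_J+\lambda\,\mathrm{Id},$$
$$S_{t,n}=\max_{\lambda}\sqrt{\lambda/n}\ \big\|B_\lambda^{-1/2}(\Gamma_I-\Gamma_J)B_\lambda^{-1/2}\big\|_{\rm op},$$
where $\lambda$ runs over the powers of 4 in $[1,16n^2]$. We select windows by the narrowest-over-threshold principle of Baranowski, Chen & Fryzlewicz (2019).

**Algorithm 1** (Codegree CUSUM).

1. Retain the windows with $S_{t,n}>5\sqrt{\log T}$.
2. Select a retained window of least radius, record its centre, and discard every window that meets it.
3. Repeat Step 2 until no window remains. Output the centres $\hat\eta_1<\dots<\hat\eta_{\hat K}$.

This requires $O(T^2\log T)$ eigenvalue computations, on matrices of size at most $T$.

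### 3.3. Theoretical Results

A motif is *weakly norming* if $w\mapsto\hom(H,|w|)^{1/m}$ is a norm. By Hatami (2010; see also Lovász, 2012, Section 14.1), this is equivalent to
$$\hom(H;(w_e))\le\prod_{e\in E}\hom(H,w_e)^{1/m}\quad\text{for all kernels }w_e\ge0.\tag{5}$$
Such graphs are bipartite, and they are edge-transitive (Sidorenko, 2020). They include even cycles, complete bipartite graphs, hypercubes, and all reflection graphs (Hatami, 2010; Conlon & Lee, 2017).

**Theorem 3.2.**

*(i) Every weakly norming motif that contains a cycle is universal at depth 2.*

*(ii) No other motif is universal at depth 6.*

*(iii) For each $j$, only finitely many other motifs are universal at depth $j$.*

*Statements (ii) and (iii) remain true if only changes with $\delta_\square(a,b)>0$ are considered.*

**Corollary 3.3.** *The universal motifs with at most seven nodes are exactly*
$$C_4,\quad C_6,\quad K_{2,3},\quad K_{2,4},\quad K_{2,5},\quad K_{3,3},\quad K_{3,4}.$$

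The exceptions allowed in (iii) do occur, but they need some symmetry.

**Proposition 3.4.** *(i) Let $H_L$ be a four-cycle with $L$ leaves attached to each of two opposite nodes. For even $L\ge4$, the motif $H_L$ is universal and not weakly norming. (ii) No motif with trivial automorphism group is universal.*

For multiple changes, let $0=\eta_0<\eta_1<\dots<\eta_{K+1}=T$, with $h_t$ constant on each $(\eta_k,\eta_{k+1}]$. For $1\le k\le K$, put
$$\kappa_k=\|h_{\eta_k+1}-h_{\eta_k}\|_\square>0,\qquad\Delta_k=\min(\eta_k-\eta_{k-1},\ \eta_{k+1}-\eta_k).$$

**Theorem 3.5.** *(i) Let $T\ge4$, and suppose that $\Delta_k\ge3\lceil900\kappa_k^{-2}\log T\rceil$ for every $k$. With probability at least $1-2/T$, Algorithm 1 returns $\hat K=K$ and*
$$|\hat\eta_k-\eta_k|\le900\,\kappa_k^{-2}\log T\quad\text{for all }k.$$

*(ii) Let $T\ge2\Delta\ge2$ and $0<\kappa^2\Delta\le1/128$. There is a GAN-M with one change, of cut distance $\kappa$ and spacing $\Delta$, that no test distinguishes from $h_t\equiv1/2$ with error probabilities summing to less than $2/3$.*

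These results can be read as follows.

1. **Choice of motif.** A motif chosen without knowledge of the change should be bipartite, symmetric, and contain a cycle. Making it larger can hurt: adding one pendant edge to $C_4$ destroys universality.

2. **Relabelling is a change.** The positive results need only $a\ne b$. Replacing a graphon by a relabelled copy is detectable, although the cut distance is zero.

3. **Signal-to-noise ratio.** The cut norm dominates the cut distance, so Theorem 3.5 applies to changes as Fan et al. (2025) define them. It needs no smoothness or rank assumption. Detectable changes have size $\Delta^{-1/2}$ up to a logarithm. By contrast, the minimax rate for estimating an arbitrary graphon in cut distance from $\Delta$ nodes is $(\log\Delta)^{-1/2}$ (Klopp & Verzelen, 2019).

4. **Localization.** For jumps of fixed size the error is $O(\log T)$. The bound stated for WESUM is $T^{(2v-1)/(2v+1)}$ up to logarithms. For very small density jumps in a known motif, the condition stated for WESUM is weaker than ours.

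## 4. Examples

Table 1 gives the least depth at which three motifs see three changes. The entries are exact and follow from (2). The second change turns two cliques into a complete bipartite graph. The third only swaps $r_1$ and $r_2$, so it preserves every density.

*Table 1. Least depth at which a change is seen, with $\rho$ as in (3).*

| $a$ | $b$ | Edge | Triangle | Four-cycle |
|---|---|---|---|---|
| $\frac12+\rho$ | $\frac12$ | never | never | 0 (jump $1/128$) |
| $\frac12(1+r_1r_1^\top)$ | $\frac12(1-r_1r_1^\top)$ | never | 0 | 2 ($c_2=-1/2$) |
| $\frac12+\rho$ | $\frac12-\rho$ | never | never | 2 ($c_2=-1/16$) |

## 5. Summary

One subgraph count suffices to see every change in a graphon attachment network. At each fixed depth of at least two, the motifs that do so are the weakly norming graphs with a cycle, up to finitely many exceptions.

We have not listed the exceptions. Those we know have leaves, and it is open whether every leafless universal motif is weakly norming. Theorem 3.5 also leaves a logarithmic gap and does not exploit sparsity, and Algorithm 1 has not been evaluated numerically.

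## A. Appendix

### A.1. Broader literature

Wang, Yu & Rinaldo (2021) and Enikeeva & Klopp (2021) obtain minimax change-point results when a new network is observed at every time. In GAN-M each pair of nodes is observed only once.

Four-cycle counts, together with edge counts, force a graphon to be constant (Chung, Graham & Wilson, 1989). So do counts of a fixed graph on all node subsets (Simonovits & Sós, 1997). Universality asks instead that one curve force two unknown graphons to coincide.

The closest mathematical work concerns convexity. The map $\hom(H,\cdot)$ is convex on graphons exactly when $H$ is weakly norming (Doležal et al., 2018; Lee & Schülke, 2019). Lee and Schülke also prove strict convexity for the smaller class of norming graphs. Lemma A.1 supplies the equality case that we need.

The quadratic form on adjacent edges in Lemma A.3, and the sign perturbation that isolates it, come from Král' et al. (2019). Amplifying a violation of (5) by tensor powers is Hatami's (2010) idea.

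### A.2. Proofs

**Proof of Lemma 2.2.** Nodes $i,j$ are joined according to the kernel $b+(a-b)\mathbf 1\{i,j\le\eta\}$. Expand the product over the edges of $H$. The term with $a-b$ on $F$ survives for the injections that send all $k=v(F)$ nodes of $F$ into $\{1,\dots,\eta\}$. For $t\ge\eta$ there are $(\eta)_k(t-k)_{v-k}$ of these. The case $t\le\eta$ is immediate. □

**Proof of Proposition 3.1.** Let $A,B$ be the integral operators of $a,b$. Then $c_2=4\operatorname{tr}((A-B)B^3)$, and both sides of the identity expand to $\operatorname{tr}A^4-4\operatorname{tr}AB^3+3\operatorname{tr}B^4$. Moreover,
$$(A-B)^2=(A^2-B^2)-(AB-B^2)-(AB-B^2)^*.$$
By Cauchy–Schwarz, $\hom(C_4,a-b)=\|(A-B)^2\|_{\rm HS}^2$ is at most three times the middle expression in (4). Finally, $\|a-b\|_\square^4\le\|A-B\|_{\rm op}^4\le\hom(C_4,a-b)$. □

Call an index $k$ *free* for $H$ if $c_k(a,b)<0$ for some kernels $a,b\ge0$.

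**Proof of Theorem 3.2.** Part (i) is Lemma A.1. Let $H$ be any other motif.

If $H$ is a tree, it does not see the change (3). If $H$ is not bipartite, take $a=0$ and let $b$ be a balanced complete bipartite graphon. Then every $t_F(a-b,b)$ vanishes, so $H$ does not see this change.

It remains to treat bipartite $H$ that contain a cycle and are not weakly norming. The index 2 is free, as $(a,b)=(0,1)$ shows. The index 3 is free by Lemma A.3, and so is every $4\le k\le\min(7,v)$ by Lemma A.4. By Lemma A.7, each $k\ge8$ is free for all but finitely many $H$. Lemma A.2 now gives (ii) and (iii), with $\delta_\square(a,b)>0$. □

**Proof of Corollary 3.3.** For $v\le7$, equations (1) and (2) show that a change missed at depth 6 is missed altogether. The universal motifs are therefore the weakly norming ones with a cycle.

By edge-transitivity, such a motif has constant degree, at least 2, on each side. Let the sides have sizes $x\le y$. If $x=2$, then $H=K_{2,y}$. If $x=3$, either $H=K_{3,y}$ or the second side has degree 2. In the latter case $3\mid 2y$, so $H=C_6$. All seven graphs are weakly norming. □

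The next proof and Lemma A.2 use a *thinning* operation. Let $\iota_p$ be the indicator of $[0,p]^2$, and put $a_p=b\otimes1+(a-b)\otimes\iota_p$. In words, each node is marked with probability $p$, and $a$ replaces $b$ between marked nodes. Then
$$c_k(a_p,\,b\otimes1)=p^kc_k(a,b).\tag{6}$$

**Proof of Proposition 3.4.** (i) The graph $H_L$ is not edge-transitive, so it is not weakly norming. Suppose that it does not see the change $(a,b)$. By (1) and (6), the polynomial $\Psi(p)=\hom(H_L,a_p)$ is constant.

Let $\beta$ and $\beta+\gamma$ be the degree functions of $b$ and $a$. Split $\Psi$ according to the marks of the two nodes that carry leaves. The terms in which at most one is marked have degree at most $L+4$ in $p$. The term in which both are marked is $\iint q_{x,y}(p)^2\,dx\,dy$, where
$$q_{x,y}(p)=p\,\big[(\beta+p\gamma)(x)\,(\beta+p\gamma)(y)\big]^{L/2}\,\big[p\,a\circ a+(1-p)\,b\circ b\big](x,y).$$

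Suppose that $Z=\{\gamma\ne0\}$ has positive measure. The two degree functions never vanish together on $Z$, so
$$\int_{Z\times Z}(a\circ a+b\circ b)=\|A\mathbf 1_Z\|_2^2+\|B\mathbf 1_Z\|_2^2>0.$$
Hence $q_{x,y}$ has degree at least $L+1$ on a set of positive measure. Leading coefficients of squares cannot cancel, so the integral has degree at least $2L+2>L+4$. This contradicts the constancy of $\Psi$. Therefore $\gamma=0$.

Now $\phi(s)=\hom(H_L,b+s(a-b))$ is the fourth power of the Schatten 4-norm of the operator $\beta^{L/2}(B+s(A-B))$. The fourth power of this norm is strictly convex, while $\phi(1)=\phi(0)$ and $\phi'(0)=0$. Thus $\beta(x)(a-b)(x,y)=0$ almost everywhere. Where $\beta(x)=0$, both $a(x,\cdot)$ and $b(x,\cdot)$ vanish. So $a=b$.

(ii) Consider kernels $b>0$ and $d$ on the finite space $V$, with node weights $\pi_u>0$. Each $t_{\{e'\}}(d,b)$ is a polynomial in $(\pi,b,d)$, homogeneous in $\pi$. It contains the monomial $d_e\prod_{f\in E\setminus\{e\}}b_f\prod_u\pi_u$ exactly when an automorphism maps $e'$ to $e$, that is, when $e'=e$. These $m$ polynomials are therefore linearly independent. Consequently any $x\in\mathbb R^E$ can be written as
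$$x_e=\sum_i t_{\{e\}}(d_i,b_i)/\hom(H,b_i)$$
for finitely many pairs $(d_i,b_i)$.

Take $b=\bigotimes_ib_i^{\otimes N}$ and $a=\bigotimes_i(b_i+d_i/N)^{\otimes N}$. As $N\to\infty$, we have $t_F(a,b)/\hom(H,b)\to\prod_{e\in F}\exp(x_e)$. By inclusion–exclusion,
$$c_k/\hom(H,b)\to\sum_{v(F)=k}\ \prod_{e\in F}(\exp(x_e)-1).$$
Let $x$ be supported on an inclusion-minimal $F$ with $v(F)=k$. Only one term remains, and it can be made negative. So every index is free, and Lemma A.2 applies with $j=v$. □

**Proof of Theorem 3.5.** Write $\ell=\log T$.

**Step 1: windows without a change.** Suppose that no $\eta_k$ lies in $(t-n,t+n)$. The graph on $I\cup J$ is then exchangeable. So $S_{t,n}$ has the law that it would have if $(I,J)$ were a uniformly random balanced split, independent of the graph. Condition on the graph, which fixes $B_\lambda$.

The matrices $X_i=B_\lambda^{-1/2}R_iR_i^\top B_\lambda^{-1/2}$ satisfy
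$$\sum_iX_i^2\preceq(2n/\lambda)\sum_iX_i\preceq(2n/\lambda)\,\mathrm{Id}.$$
For independent uniform signs $\varepsilon_i$ and symmetric $N\times N$ matrices, Tropp (2012, Theorem 4.1) gives
$$\mathbb P\Big(\big\|\textstyle\sum_i\varepsilon_iX_i\big\|_{\rm op}\ge x\Big)\le2N\exp\Big(-x^2\big/\,2\big\|\sum_iX_i^2\big\|_{\rm op}\Big).$$
At $x=5\sqrt{n\ell/\lambda}$, this is at most $2T\cdot T^{-25/4}$. Conditioning on $\sum_i\varepsilon_i=0$ costs a factor of at most $2n\le T$. There are at most $T$ values of $\lambda$ and $T^2/2$ windows. Hence, with probability at least $1-1/T$, no such window is retained.

**Step 2: windows centred at a change.** Let $W_k$ be the window with centre $\eta_k$ and radius $n=n_k=\lceil900\ell/\kappa_k^2\rceil$. Let $A,B$ be the operators of the graphons on its two halves.

The cut norm is attained on some $S\times S'$ (Lovász, 2012, Lemma 8.10), and $\mathbf 1_{S'}$ is the average of two $\pm1$-valued functions. So there is a $\pm1$-valued $f$ for which $g=(A-B)f$ satisfies $\|g\|_1\ge\kappa_k$. Put $z_j=f(U_j)$ on $I$ and $z_j=-f(U_j)$ on $J$.

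Given $U_i$, the variable $R_i^\top z$ is a sum of $2n-1$ independent terms in $[-1,1]$. Its mean is within 1 of $ng(U_i)$ for $i\in I$, and within 1 of zero for $i\in J$. By Hoeffding's inequality, the following bounds hold for all $k$ and $i$, outside an event of probability at most $2T^{-2}+T^{-7}\le1/T$:
$$|R_i^\top z-ng(U_i)\mathbf 1_{i\in I}|\le5\sqrt{n\ell},\qquad\sum_{i\in I}|g(U_i)|\ge n\kappa_k-2\sqrt{n\ell}.$$

Let $X^2=z^\top\Gamma_Iz/(2n)$ and $Y^2=z^\top\Gamma_Jz/(2n)$, with $X,Y\ge0$. By Cauchy–Schwarz, $\sqrt2X\ge n\kappa_k-7\sqrt{n\ell}$. Also $\sqrt2Y\le5\sqrt{n\ell}$. Since $1\le X^2+Y^2\le4n^2$, some admissible $\lambda$ lies between $X^2+Y^2$ and $4(X^2+Y^2)$. Testing on the vector $B_\lambda^{1/2}z$ gives
$$S_{\eta_k,n}\ge\sqrt{\frac\lambda n}\,\frac{X^2-Y^2}{X^2+Y^2+\lambda}\ge\frac{2(X-Y)}{5\sqrt n}\ge\frac{\sqrt2}5\big(\sqrt n\,\kappa_k-12\sqrt\ell\big)>5\sqrt\ell.$$
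So every $W_k$ is retained.

**Step 3: selection.** Work on the events of Steps 1 and 2. We show by induction that the selected windows can be assigned to distinct indices $k$ so that $|t-\eta_k|<n\le n_k$.

A window assigned to $k$ lies in $(\eta_k-2n_k,\eta_k+2n_k)$. It misses $W_l$ for $l\ne k$, because $2n_k+n_l\le|\eta_k-\eta_l|$. Thus $W_l$ remains available while $l$ is unassigned.

By Step 1, the next selected window has $|t-\eta_l|<n$ for some $l$. It is disjoint from the earlier selections, so $l$ is unassigned. Minimality of the radius gives $n\le n_l$, which completes the induction. The algorithm cannot stop before every index is assigned. This proves (i).

**Step 4: the lower bound.** Take $\eta=\Delta$, $a=\frac12+4\kappa\,r_1r_1^\top$ and $b=\frac12$, so that $\delta_\square(a,b)=\kappa$. With independent uniform signs $\xi_i$, the likelihood ratio has second moment
$$\mathbb E\prod_{i<j\le\Delta}(1+64\kappa^2\xi_i\xi_j)\le\mathbb E\exp\Big(32\kappa^2\big(\textstyle\sum_i\xi_i\big)^2\Big)\le(1-64\kappa^2\Delta)^{-1/2}\le\sqrt2$$
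under the null. The total variation distance is at most $\frac12(\sqrt2-1)^{1/2}<\frac13$. □

### A.3. Lemmas

**Lemma A.1.** *Let $H$ be weakly norming with a cycle. If $\hom(H,a)=\hom(H,b)$ and $c_2=0$, then $a=b$.*

*Proof.* Put $d=a-b$ and $\bar a=(a+b)/2$. The function $\phi(s)=\hom(H,b+sd)$ is convex on $[0,1]$, with $\phi'(0)=0$ and $\phi(1)=\phi(0)$. So it equals a constant $h$.

By (5), $t_F(a,b)\le h$ for every $F$. The average of these numbers is $\phi(1/2)=h$, so they all equal $h$. The multi-affine map $(s_e)\mapsto\hom(H;(b+s_ed))$ is therefore constant. Differentiating it gives
$$t_F(d,\bar a)=0\quad\text{for all }F\ne\emptyset.\tag{7}$$

Let $g$ be the girth of $H$, which is even. Let $r(\sigma,\sigma')=\sigma\sigma'$ on $\{\pm1\}$. Then $\hom(F,r)$ is 1 if all degrees of $F$ are even, and 0 otherwise. For a kernel $q$ with $|q|$ bounded by a multiple of $\bar a$, the kernel $q^\varepsilon=\bar a\otimes1+\varepsilon q\otimes r$ is nonnegative for small $\varepsilon$. It satisfies
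$$\hom(H,q^\varepsilon)=h+\varepsilon^gM(q)+O(\varepsilon^{g+1}),\qquad M(q)=\sum_{g\text{-cycles }F}t_F(q,\bar a).$$

Fix a shortest cycle with consecutive edges $e_1,\dots,e_g$. Let $\Lambda(q_1,\dots,q_g)$ be the density with $q_i$ on $e_i$ and $\bar a$ elsewhere. Apply (5) and the arithmetic–geometric mean inequality with $q_i^\varepsilon$ on $e_i$ and $\bar a\otimes1$ elsewhere. Comparing the terms of order $\varepsilon^g$ gives
$$\Lambda(q_1,\dots,q_g)\le\frac1m\sum_iM(q_i).$$
Take $q_1=\lambda d$, so that $M(q_1)=0$ by (7). Letting $\lambda\to\pm\infty$ shows that $\Lambda(d,q_2,\dots,q_g)=0$.

Now let $f>0$ be bounded and bounded away from zero. Take $q_i(x,y)=\bar a(x,y)[f(x)f(y)]^{(-1)^i}$ for $i\ge2$. The factors $f$ cancel except at the ends of $e_1$, so
$$\iint d(x,y)\,\omega(x,y)\,f(x)f(y)\,dx\,dy=0.$$
Here $\omega$ is the symmetrized density of $H-e_1$ in $\bar a$, with the ends of $e_1$ fixed at $x,y$. These $f$ form an open subset of $L^\infty$, so polarization gives $d\,\omega=0$.

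Finally, let $a'=\bar a\,\mathbf 1\{\omega=0\}$. Then $\hom(H,a')\le\iint a'\omega=0$. Applying (5) with $a'$ on one edge and 1 on the others gives $a'=0$. Since $|d|\le2\bar a$, the kernel $d$ also vanishes where $\omega=0$. □

**Lemma A.2.** *Let $j\ge2$ and $l=\min(j+1,v)$. If $2,\dots,l$ are all free for $H$, then (2) holds for some graphons with $\delta_\square(a,b)>0$.*

*Proof.* Put $\Phi(a,b)=(c_2,\dots,c_{l-1},\sum_{k\ge l}c_k)$. By (1), $\Phi=0$ implies (2). Let $\mathcal C\subseteq\mathbb R^{l-1}$ be the set of values of $\Phi$ on pairs of nonnegative kernels.

Multiplying both kernels by $\lambda$ multiplies $\Phi$ by $\lambda^m$. Placing two pairs on disjoint blocks of measures $\theta$ and $1-\theta$, with zero between the blocks, gives $\theta^v\Phi+(1-\theta)^v\Phi'$, because $H$ is connected. Hence $\mathcal C$ is a convex cone.

If $\mathcal C\ne\mathbb R^{l-1}$, it lies in a closed half-space. Then some inequality $\sum_k\mu_kc_k\ge0$ holds for all pairs, and its first nonzero coefficient has an index $k_0\le l$. Apply it to the thinned pair in (6), divide by $p^{k_0}$, and let $p\to0$. This gives $\mu_{k_0}c_{k_0}\ge0$ for all pairs. But $c_{k_0}(2,1)>0$ and $k_0$ is free, a contradiction.

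So some pair has $\Phi=-\Phi(1,0)$. Multiply it by $\lambda>0$ so that its values are at most $1/2$. Combine it with the pair $(1,0)$ on a block of measure $\theta$, where $\theta^v=(1-\theta)^v\lambda^m$. The resulting graphons have $\Phi=0$. Since $a=1$ on that block and $b\le1/2$ everywhere, $\delta_\square(a,b)\ge\theta^2/2$. □

**Lemma A.3.** *If a bipartite motif is not weakly norming, then 3 is free.*

*Proof.* Take kernels $(w_i)_{i\in E}$ that violate (5). By continuity we may assume that they are bounded away from zero. Append a uniform coordinate $z\in\{0,1\}^E$ to the latent space, and multiply $w_i$ by $\gamma^{z_i+z_i'}$. For $\gamma>1$ close to 1, the violation persists. Call the enlarged space $\Omega$, and normalize so that $\hom(H,w_i)=1$ for all $i$.

For a colouring $\chi:E\to E$, let $\tau_\chi=\hom(H;(w_{\chi(e)}))$. Let $n_{\chi,u}(i)$ be the number of edges of colour $i$ at $u$. The maximum $\tau_*$ of $\tau_\chi$ exceeds 1, so no maximizer is constant. As $H$ is connected, a maximizer has a node whose vector $n^0=n_{\chi,u}$ has at least two nonzero entries. Choose $s\in[-1,1]^E$ with
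$$\sum_in^0(i)s_i=0,\qquad\sum_in^0(i)s_i^2>0.$$

Let $P_\chi$ be the probability measure on $\Omega^V$ with density $\prod_ew_{\chi(e)}/\tau_\chi$. Under $P_\chi$, the coordinate $z_i$ of node $u$ is Bernoulli with odds $\gamma^{n_{\chi,u}(i)}$. By the law of large numbers, there are indicator functions $y_N$ on $\Omega^N$ such that, for all $\chi$ and $u$,
$$P_\chi^{\otimes N}\big(y_N(x_u)=1\big)\to\mathbf 1\{n_{\chi,u}=n^0\}.$$

On $\Omega^N\times\{\pm1\}$, with points $(x,\sigma)$, define
$$b=\sum_iw_i^{\otimes N},\qquad d=\frac{\sigma y_N(x)+\sigma'y_N(x')}2\sum_is_iw_i^{\otimes N},\qquad a=b+d\ge0.$$
Since $H$ has no triangle, $c_3$ is a sum over pairs of edges sharing a node $u$. Averaging over the signs leaves the factor $y_N(x_u)/4$. Therefore
$$c_3=\frac14\sum_\chi\tau_\chi^N\sum_uP_\chi^{\otimes N}\big(y_N(x_u)=1\big)\sum_{\{e,f\}:\,e\cap f=\{u\}}s_{\chi(e)}s_{\chi(f)}.$$
When $n_{\chi,u}=n^0$, the innermost sum equals $-\frac12\sum_in^0(i)s_i^2$. Hence $c_3/\tau_*^N$ has a negative limit. □

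**Lemma A.4.** *For a bipartite motif with a cycle, every $4\le k\le\min(7,v)$ is free.*

*Proof.* Take $b=1$ and $a=1+\varepsilon W$, so that $c_k=\sum_{v(F)=k}\varepsilon^{|F|}\hom(F,W)$. It suffices that the lowest nonzero term in $\varepsilon$ has odd degree or a negative coefficient.

*The cases $k=4,7$.* Let $W=f(x)+f(y)+f(x)f(y)$, where $\mathbb Ef=0$ and $\mathbb Ef^3>0$. An edge has density 0 in $W$. The trees on three and four nodes have the positive densities $\mathbb Ef^2$, $\mathbb Ef^3$ and $(\mathbb Ef^2)^2$. For $k=4$, the lowest term thus has degree 3. For $k=7$ it has degree 5, provided that $H$ contains disjoint trees on three and four nodes.

If $H$ has a cycle of length at least 6, it contains a seven-node path, which suffices. Otherwise, grow a four-cycle into a connected unicyclic subgraph on seven nodes. The trees rooted at its cycle nodes have sizes $(4,1,1,1)$, $(3,2,1,1)$ or $(2,2,2,1)$, in some order. One tree, or two consecutive trees, then has three or four nodes in total, and the rest of the subgraph is connected.

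*The case $k=5$.* The graph $H$ contains a five-node path. So for $W=1$ the lowest term has degree 3.

*The case $k=6$.* If $H$ has three disjoint edges, take $W=1$ again. Otherwise König's theorem gives a vertex cover $\{u,u'\}$. These must be opposite nodes of a four-cycle, so they are not adjacent. The sets $F$ with fewest edges are then pairs of disjoint stars with four edges in total.

One such pair consists of an edge and a three-leaf star. To see this, set aside two common neighbours of $u$ and $u'$, and attach two further nodes to the cover. Then distribute the two common neighbours so that one star has three leaves.

For $W=f(x)+f(y)-\mathbb Ef$, the coefficient of $\varepsilon^4$ is thus $N_1\,\mathbb Ef\,\mathbb Ef^3+N_2(\mathbb Ef^2)^2$ with $N_1>0$. Let $f=q^{-1/2}$ with probability $q$, and $f=-1$ otherwise. As $q\to0$, the coefficient tends to $-\infty$. □

For larger $k$ we reduce $c_k$ to a count of star forests. Let $Y$ be either $V$ or the set of nodes of maximum degree. Give a single edge the weight $\alpha$. Give a star with centre in $Y$ and an even number $l\ge2$ of leaves the weight $wf^l$. Give every other connected subgraph the weight 0. Let $\Pi_k(\alpha,w,f)$ be the sum, over all $F$ with $v(F)=k$, of the product of the weights of the components of $F$.

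**Lemma A.5.** *If $\Pi_k(\alpha,w,f)<0$ for some $\alpha\in\mathbb R$ and $w,f>0$, then $k$ is free.*

*Proof.* A latent point is a pair $(z,\xi)$ with independent coordinates. Here $z$ is uniform on $\{0,1\}^N$, and $\xi$ equals $\pm f$ with probability $w\delta/2$ each and 0 otherwise. Let $b=2^{|z|+|z'|}$, where $|z|$ counts the ones.

Under the measure proportional to $\prod_{e}b$, the coordinates of $z_u$ are independent Bernoulli variables with odds $2^{\deg u}$. So there is an indicator $y$ such that $y(z_u)=\mathbf 1_Y(u)$ with probability tending to 1 as $N\to\infty$. Put
$$a=b\cdot\big(1+\delta^2\alpha+\delta y(z)\xi+\delta y(z')\xi'\big),$$
which is nonnegative for small $\delta$. As $N\to\infty$,
$$\frac{c_k}{\hom(H,b)}\to\sum_{v(F)=k}\mathbb E\prod_{uu'\in F}\big(\delta^2\alpha+\delta\mathbf 1_Y(u)\xi_u+\delta\mathbf 1_Y(u')\xi_{u'}\big).$$

Expand the product. Consider a term that picks $\alpha$ on $i$ edges and $\xi_u$ on $l_u$ edges. It vanishes unless each positive $l_u$ is even and has $u\in Y$. In that case it equals
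$$(\delta^2\alpha)^i\prod_{u:\,l_u>0}w\,\delta^{l_u+1}f^{l_u}.$$
The $i$ edges and the stars cover the $k$ nodes of $F$. So the exponent of $\delta$ is at least $k$, with equality exactly when these pieces are disjoint. The limit above is therefore $\delta^k\Pi_k+O(\delta^{k+1})$. □

The Laguerre–Pólya class $\mathcal{LP}$ consists of the locally uniform limits of real polynomials with only real zeros. We use three classical facts (Levin, 1980, Chapter VIII):

- The class is closed under products and differentiation.
- If $g\in\mathcal{LP}$ is not of the form $ce^{\beta x}$, then $(g'/g)'<0$ at every real point where $g\ne0$.
- (Laguerre's theorem.) If $\sum_lg_lx^l\in\mathcal{LP}$ and $\beta>0$, then $\sum_lg_lx^l/\Gamma(l+\beta)\in\mathcal{LP}$.

The next lemma is a Sturm-sequence argument.

**Lemma A.6.** *Let $\psi,\mu\in\mathcal{LP}$. Suppose that $\psi$ has positive Taylor coefficients and infinitely many zeros, and that $\mu(0),\mu'(0)>0$. Write $\psi(x)\mu(-sx)=\sum_np_n(s)x^n$. Then, for every $n\ge1$, there is an $s>0$ with $p_n(s)<0$.*

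*Proof.* For each $s\ge0$, the product lies in $\mathcal{LP}$ and is not a polynomial. Suppose that $p_{i-1}(s)\ne0$ and $p_i(s)=0$. The second fact, applied to the $(i-1)$th derivative at 0, gives $p_{i-1}(s)p_{i+1}(s)<0$. Since $p_0>0$, induction shows that every zero term of the sequence lies between two terms of opposite signs.

Suppose that $p_n\ge0$ on $[0,\infty)$. Then the sequence $(p_0(s),\dots,p_{n-1}(s),1)$ has the same property. Its number of sign changes is therefore locally constant in $s$. This number is zero at $s=0$, and hence for all $s\ge0$. So $p_1\ge0$ on $[0,\infty)$. But $p_1(s)=\psi'(0)\mu(0)-s\,\psi(0)\mu'(0)$ is negative for large $s$. □

**Lemma A.7.** *Each $k\ge8$ is free for all but finitely many bipartite motifs with a cycle.*

*Proof.* Suppose that $k$ is not free along a sequence of such motifs with $v\to\infty$. After passing to a subsequence, the maximum degree $D$ is bounded or tends to infinity.

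**Case 1: $D$ is bounded.** Let $N$ be the number of two-edge paths, so that $m,N\to\infty$. Each edge or two-edge path meets boundedly many others. So the number of disjoint unions of $i$ edges and $j$ such paths is $(1+o(1))\,m^iN^j/(i!\,j!)$.

Take $Y=V$, $\alpha=-s/m$ and $w=1/(Nf^2)$. Let $f\to0$, which removes the larger stars. Along the sequence, the resulting value of $\Pi_k$ tends to
$$Q(s)=\sum_{2i+3j=k}\frac{(-s)^i}{i!\,j!}.$$
Write $k=2i_0+3j_0+6n$ with $i_0\in\{0,1,2\}$ and $j_0\in\{0,1\}$. Since $k\ge8$, we have $n\ge1$. Then $Q(s)=(-s)^{i_0}p_n(s^3)$, where $p_n$ is formed from
$$\psi(x)=\sum_l\frac{x^l}{(2l+j_0)!},\qquad\mu(x)=\sum_l\frac{x^l}{(3l+i_0)!}.$$

Here $\psi$ is $\cosh\sqrt x$ or $\sinh\sqrt x/\sqrt x$. Also, $(3l+i_0)!$ is a constant multiple of $27^l\,l!\,\Gamma(l+\beta_1)\Gamma(l+\beta_2)$ for some $\beta_1,\beta_2>0$. Applying Laguerre's theorem twice to $e^{x/27}$ gives $\mu\in\mathcal{LP}$.

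By Lemma A.6 and $p_n(0)>0$, the function $Q$ takes both signs on $s>0$. Lemma A.5 then shows that $k$ is eventually free, a contradiction.

**Case 2: $D\to\infty$ and $k$ is even.** Take $b=1$ and $a=1-\frac12(\mathbf 1_S(x)+\mathbf 1_S(y))$, where $S$ has measure $q$. For fixed $H$ and $q\to0$, we have $t_F(a-b,b)=O(q^2)$ unless one node covers $F$. Each star with $k-1$ leaves contributes $-2^{1-k}q+O(q^2)$. So $k$ is free once $D\ge k-1$, a contradiction.

**Case 3: $D\to\infty$ and $k=2n+3$.** Let $Y$ be the set of nodes of degree $D$. Let $\mu_i$ be the number of pairs consisting of a node $u\in Y$ and a matching of $i$ edges in $H-u$. Since $H$ has a cycle, $\mu_1>0$.

The matching polynomial of $H$ has only real zeros, and those of each $H-u$ interlace them (Heilmann & Lieb, 1972). So the sum over $u\in Y$ of the matching polynomials of $H-u$, which is $\sum_i(-1)^i\mu_ix^{v-1-2i}$, has only real zeros. Consequently
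$$\sum_i\frac{\mu_i}{\mu_0}\Big(\frac{\mu_0x}{\mu_1}\Big)^i=\prod_j(1+\lambda_jx),\qquad\lambda_j>0,\quad\sum_j\lambda_j=1.$$
These polynomials are bounded in modulus by $e^{|x|}$. A subsequence converges locally uniformly to some $\mu\in\mathcal{LP}$ with $\mu(0)=\mu'(0)=1$.

Since $k$ is odd, $\Pi_k$ vanishes at $w=0$. Its coefficient of $w$ counts one star, with $l=2(n-i)+2$ leaves, together with a disjoint matching of $i$ edges. Given the centre and the matching, the leaves can be chosen in $(1+O(1/D))D^l/l!$ ways. For $f=1/D$ and $\alpha=-s\mu_0/\mu_1$, this coefficient divided by $\mu_0$ is
$$\sum_{i=0}^n\frac{\mu_i}{\mu_0}\Big(-\frac{s\mu_0}{\mu_1}\Big)^i\,\frac{1+O(1/D)}{(2(n-i)+2)!}\ \longrightarrow\ p_n(s).$$
Here $p_n$ is formed from $\mu$ and
$$\psi(x)=\frac{\cosh\sqrt x-1}x=\frac12\prod_{j\ge1}\Big(1+\frac x{4\pi^2j^2}\Big)^2.$$
By Lemma A.6, the limit is negative for some $s$. Far enough along the subsequence, $\Pi_k<0$ for small $w>0$. Lemma A.5 shows that $k$ is free, a contradiction. □
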